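\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Average Rank under TTC with Super-groups\\ in Random Shapley--Scarf Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{demoor} introduce top trading cycles (TTC) with super-groups, in which groups trade internally before they are merged. They show that all mechanisms in this class have the same best and worst cases. We ask what the staging does to welfare when $n$ agents truthfully report independent, uniformly random preferences. Standard TTC then has expected average rank $\ln n+O(1)$. We first consider two or more groups that are merged in a single step, where the sizes are linear in $n$ and are either equal or differ by a linear amount. Every group smaller than the largest obtains a bounded expected average rank, while a unique largest group stays at $\Theta(\ln n)$. If $j\ge2$ groups tie for largest, the expected average rank of the market is $\frac{j}{j-1}\ln\ln n+O(1)$. We then show that, if no group has more than $n/(\ln n)^{10}$ members, a hierarchy of super-groups with at most $\log^*n+O(1)$ levels gives the whole market a bounded expected average rank. For such groups, the optimal order of average rank is compatible with group rationality, Pareto efficiency, and non-obvious manipulability with groups.
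\end{abstract}

\section{Introduction}

In the housing market of \citet{shapley}, top trading cycles (TTC) is the only mechanism that is individually rational, Pareto efficient (PE), and strategy-proof \citep{ma}. Its behavior under uniformly random preferences is well understood \citep{frieze,knuth}; see \citet{che} for the version with priorities. In particular, the average agent receives a house of rank about $\ln n$. The best assignment has bounded expected average rank \citep{nikzad}, and \citet{ortegaklein} interpret this gap as a cost of strategy-proofness.

\citet{demoor} relax strategy-proofness to non-obvious manipulability (NOM) with groups. This is a version of the condition of \citet{troyanmorrill} for agents who know the reports of their own group. They also require group rationality (GR), which guarantees each agent a house at least as good as the one she gets in her group's core. Their mechanisms, called TTC with super-groups, run TTC within each group and then again on larger and larger unions of groups. All of them satisfy GR, PE, and NOM with groups. They are also envelope-equivalent: given her group's preferences, an agent has the same best and worst cases under each of them. This leaves open how the mechanisms perform between the extremes. Does protecting the groups lower welfare? Which groups gain, and does the choice of super-groups matter?

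Our first result treats a few large groups that are merged in one step (Theorem~\ref{thm:two}). Protecting the groups improves the market's expected average rank, and the size of the gain depends sharply on the sizes of the groups. With two equal groups, both have expected average rank $2\ln\ln n+O(1)$. With a split of $51$ to $49$ percent, the larger group stays at order $\ln n$ and the smaller group's expected average rank is bounded. The intuition is that the logarithm comes from a thin tail of agents who were served late in their own group. Such an agent can move only if someone takes her house. Most of her group has already passed it over, so she depends on outsiders. A smaller group finishes trading while outsiders are still plentiful, whereas a unique largest group runs out of them.

Our second result lets the designer choose the super-groups (Theorem~\ref{thm:many}). If no group exceeds a $(\ln n)^{-10}$ share of the market, a hierarchy with at most $\log^*n+O(1)$ levels has bounded expected average rank. Envelope-equivalent mechanisms can therefore differ in expected average rank by a factor of order $\ln n$.

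The closest earlier work is \citet{kumar}, who compute the expected gains from merging random housing markets. They compare the separate cores with the core of the merged market under the original endowments, so integration may hurt some agents and the resulting average rank is logarithmic. Bounded average rank was known to be attainable by rank-minimizing assignments, whose incentive properties are studied by \citet{nikzad} and \citet{troyan}; those assignments take no account of endowments or group cores. In school choice, \citet{ozz} show that efficient improvements of deferred acceptance have sublogarithmic average rank. They start from an inefficient stable matching, whereas we start from allocations that are efficient within each group. The sensitivity to group size recalls the effect of imbalance in two-sided markets \citep{akl}, although here every group has exactly as many houses as agents.

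The proofs view TTC as a depth-first search that deletes the cycles it closes. For fluid limits of ordinary depth-first search, see \citet{enriquez} and \citet{jacquet}; the latter also exploit memoryless out-degrees. We borrow the counting of ranks by random draws from the analysis of stable marriage begun by \citet{wilson}, and exposure thresholds from \citet{sellke}.

Section~\ref{sec:model} sets up the model and the search. Section~\ref{sec:two} analyzes a single merger of large groups, Section~\ref{sec:many} constructs the hierarchy, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

A set $N$ of $n$ agents, each owning one house, is partitioned into a set $G$ of \emph{base groups}. Preferences are independent, uniformly random strict orders over the $n$ houses and are reported truthfully. An agent's favorite house has rank $1$. For $S\subseteq N$, let $\rho(S)$ be the average rank that the members of $S$ give to their final houses.

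\begin{definition}[TTC with super-groups; \citealp{demoor}]
A family of super-groups is a family of nonempty unions of base groups that includes $N$ and every base group. The mechanism runs TTC once on each super-group, starting from the houses currently held. It uses a fixed order in which every super-group comes after those it contains.
\end{definition}

We call the mechanism for the family $G\cup\{N\}$ \emph{two-stage TTC}. The \emph{depth} of a family is the largest number of super-groups to which one agent belongs.

We write $H_n=\sum_{m\le n}1/m$, and $\log^*n$ is the number of times $\ln$ must be applied to $n$ to reach a value at most $1$. The notation $x=y\pm z$ means $|x-y|\le z$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the following theorem of \citet{knuth} and \citet{as}: at every profile, TTC from a uniformly random endowment has the same distribution as serial dictatorship in a uniformly random order. Our preference distribution is invariant under relabeling the houses or the agents of a base group. We may therefore assume throughout that \emph{the allocation within each base group is produced by serial dictatorship in a fixed order}. The best of $m$ given houses has expected rank $(n+1)/(m+1)$, so the same theorem shows that standard TTC gives every agent expected rank $(1+1/n)H_n-1=\ln n+O(1)$.

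\subsection{TTC as a Search}\label{sec:search}

Consider a run of TTC on $n$ agents who are partitioned into \emph{blocks}. Suppose that each block holds a Pareto efficient allocation of its own houses, determined by its members' rankings of those houses. We identify each house with its holder at the start of the run.

Give each agent a \emph{list} of independent uniform draws from the $n$ houses, and let her preference be the order of first appearance. The search maintains a stack of agents. An agent is \emph{fresh} if she has never been on the stack.

Whenever the stack is empty, we place on it a \emph{root}, which is a fresh agent who envies no fresh agent of her own block. A root exists as long as fresh agents remain, since otherwise some block would contain an improving cycle. At the times of a Poisson process of rate $n$, the top agent \emph{reads} the next entry $w$ of her list. If $w$ is another agent, we say that $w$ is \emph{hit}.
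\begin{enumerate}
\item If $w$ has left the market, nothing happens.
\item If $w$ is fresh, she is pushed onto the stack.
\item If $w$ is on the stack, the agents from $w$ to the top trade along their cycle and leave. In particular, an agent who reads her own house leaves alone.
\end{enumerate}
Each agent below the top points to her favorite remaining house. The order in which cycles are cleared does not affect TTC, so the search computes the TTC allocation. An agent's final rank is the number of distinct entries she reads.

In each list, the subsequence of entries inside the agent's block is independent of the places and values of the other entries. Hence, even conditional on the within-block rankings, each agent outside the top agent's block is hit at rate $1$.

\begin{lemma}\label{lem:clear}
Starting from any stopping time, the wait until the stack holds at most one agent is dominated by an exponential variable of mean $1$. The number of reads during the wait is dominated by a geometric variable of mean $n$.
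\end{lemma}
\begin{proof}
By the choice of the root, the two bottom agents belong to different blocks. So one of them is outside the top agent's block, and each read hits her with probability $1/n$. Such a hit leaves at most one agent on the stack.
\end{proof}

\section{Two-stage TTC with Large Groups}\label{sec:two}

Our first theorem determines the order of every group's expected average rank.

\begin{theorem}\label{thm:two}
Fix $\gamma>0$. Suppose that there are at least two base groups, that each has at least $\gamma n$ members, and that each group not of maximum size falls short of that size by at least $\gamma n$. Let $j$ be the number of groups of maximum size. Under two-stage TTC the following hold for all large $n$, with constants depending only on $\gamma$.
\begin{enumerate}[label=(\roman*)]
\item Every group $g$ not of maximum size has $\E\rho(g)=O(1)$.
\item If $j=1$, the largest group $g$ has $\E\rho(g)=\Theta(\ln n)$, and
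\[
c\ln n\le\E\rho(N)\le(1-c)\ln n.
\]
\item If $j\ge2$, every group $g$ of maximum size has $\E\rho(g)=\frac{n}{(j-1)|g|}\ln\ln n+O(1)$, and
\[
\E\rho(N)=\frac{j}{j-1}\ln\ln n+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{example}
With population shares $(0.4,0.4,0.2)$, the two large groups have expected average rank $2.5\ln\ln n+O(1)$ and the third has $O(1)$. With shares $(0.41,0.39,0.2)$, the first has $\Theta(\ln n)$ and the other two have $O(1)$.
\end{example}

The proof occupies the rest of this section. We express ranks as times spent on top of the stack, approximate these times by freezing the set of fresh agents over short windows, and analyze the resulting equations. Throughout, $n$ is large and constants depend only on $\gamma$.

\subsection{Ranks as Times}

The blocks are now the base groups. Let $s_g=|g|$. We denote by $(g,m)$ the member of $g$ who had $m$ houses to choose from in the first stage, and call $m$ her \emph{position}. We say that $u$ \emph{sees} $v$, written $u\to v$, if they are in different groups, or if they are in the same group and $v$ has the higher position. An agent can envy only agents she sees. As the root we take a fresh agent of highest position, breaking ties by a fixed order of the groups.

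Condition on the first-stage allocation. For each $(g,m)$, this says exactly that the first entry of her list among $(g,1),\dots,(g,m)$ is her own house. These conditions concern different lists, and the identity of that entry is independent of the entries before it. Therefore, \emph{while $(g,m)$ is on top, she leaves alone at rate $m$ and hits each of the $n-m$ agents she sees at rate $1$}.

Let $T_g(t)$ be the time up to $t$ during which a member of $g$ is on top, and put $T_g=T_g(\infty)$. The members of $g$ make $n\E T_g$ reads in expectation. The expected number of repeated entries read by $(g,m)$ is at most $\sum_{r\ge0}(1-m/n)^r\,r/n\le n/m^2$. Summing over $m$ gives
\begin{equation}\label{eq:rank}
\E\rho(g)=\frac n{s_g}\,\E T_g+O(1).
\end{equation}

The \emph{exposure} $\Lambda_v(t)$ is the time up to $t$ during which the top agent sees $v$. We can generate the hits on $v$ by a private Poisson clock that runs only while she is exposed. This gives independent exponential variables $\xi_v$ of mean $1$ such that $v$ is fresh at time $t$ if and only if $\xi_v>\Lambda_v(t)$ and $v$ has not been a root. While the search is running,
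\[
\Lambda_{g,m}(t)\ge\Lambda_{g,1}(t)=t-T_g(t).
\]

\begin{lemma}\label{lem:rest}
For all $t,\lambda\ge0$,
\[
\E[T_g-T_g(t)]\le2+\bigl(e^{-\lambda}+\PP(t-T_g(t)<\lambda)\bigr)H_n.
\]
\end{lemma}
\begin{proof}
After time $t$, wait until the stack holds at most one agent. By Lemma~\ref{lem:clear}, this takes expected time at most $1$. From then on, a remaining agent of position $m$ spends expected time at most $1/m$ on top. All but at most one of the remaining agents were fresh at $t$. Finally, if $(g,m)$ is fresh at $t$, then $\xi_{g,m}>\lambda$ or $t-T_g(t)<\lambda$.
\end{proof}

In words, a group has only bounded expected time left to spend once the other groups have together spent time $\ln\ln n$.

\subsection{The Frozen Search}

\begin{definition}[Frozen search]
For $F\subseteq N$, the search frozen at $F$ acts on an infinite stack of copies of agents. A copy of $v=(g,m)$ on top is popped at rate $m$. For each $w\in F$ with $v\to w$, it pushes a new copy of $w$ at rate $1$.
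\end{definition}

Let $q_v$ be the probability that a copy of $v$ on top is never popped. Define
\[
Q_v=\sum_{w\in F:\,v\to w}q_w,\qquad X=\sum_{w\in F}q_w,\qquad Q_*=\min_{v\in N}Q_v .
\]
The frozen search explores a multitype Galton--Watson tree depth first, and $q_v$ is the probability that the tree of $v$ is infinite. The probabilities of reaching successive generations are the iterates, from the all-ones vector, of the increasing map
\[
\Phi_F(y)_{g,m}=\frac{S}{m+S},\qquad\text{where } S=\sum_{w\in F:\,(g,m)\to w}y_w.
\]
It follows that $q_{g,m}=Q_{g,m}/(m+Q_{g,m})$, that $q$ is nondecreasing in $F$, and that
\begin{equation}\label{eq:sub}
q\ge y\quad\text{for every } y\in[0,1]^N\text{ with }\Phi_F(y)\ge y.
\end{equation}

Put $Q_{g,0}=X$. Since $0\le Q_{g,m-1}-Q_{g,m}\le1$, the quantity $m+Q_{g,m}$ is nondecreasing in $m$ and lies between $X$ and $n$. Suppose $Q_*>0$, and let
\[
b_{g,m}=\frac{\one\{(g,m)\in F\}}{m+Q_{g,m}}.
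\]
Then $Q_{g,m-1}=(1+b_{g,m})Q_{g,m}$. For $1\le m\le s_g+1$, define
\begin{equation}\label{eq:h}
h_{g,m}=\prod_{l=m}^{s_g}\frac1{1+b_{g,l}}=\frac{Q_{g,s_g}}{Q_{g,m-1}},\qquad p_g=1-h_{g,1}.
\end{equation}
Thus $h_{g,m}$ is nondecreasing in $m$. Also, $p_g$ is the share of $X$ contributed by $g$, so $\sum_gp_g=1$.

\begin{lemma}\label{lem:frozen}
The frozen search has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Suppose $Q_*>0$. From any initial stack, the initial copies spend expected total time at most $1/Q_*$ on top, and the expected exposure of $v$ during $[0,\Delta]$ is $\Delta h_v\pm2/Q_*$.
\item If $F'\subseteq F$, $|F\setminus F'|\le r$, and $Q_*(F)^2\ge2rn$, then $Q_*(F')\ge Q_*(F)/4$.
\item If $|F|\ge n-1$, then $Q_*\ge\gamma n/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) While an initial copy is on top, a copy that will never be popped is pushed at rate at least $Q_*$. After that, no initial copy returns to the top. This proves the first claim.

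Let $\mu_v$ be the expected time in $[0,\Delta]$ with a copy of $v$ on top, and let $\lambda_v$ be the expected exposure of $v$. Put $\lambda_{g,s_g+1}=\Delta$. Then $\lambda_{g,m+1}=\lambda_{g,m}+\mu_{g,m}$. The expected number of copies of $v=(g,m)$ pushed during $[0,\Delta]$ is $\one\{v\in F\}\lambda_v$, and each spends expected total time $1/(m+Q_v)$ on top. Hence
\[
\mu_v=b_v\lambda_v+e_v.
\]
Here $e_v$ is the expected total time on top of the initial copies of $v$, minus the expected time on top after $\Delta$ of the copies of $v$ present at $\Delta$. Applying the first claim at times $0$ and $\Delta$ gives $\sum_v|e_v|\le2/Q_*$. Now iterate $\lambda_{g,m}=(\lambda_{g,m+1}-e_{g,m})/(1+b_{g,m})$ downward from $m=s_g$.

(b) Let $q$ and $Q$ refer to $F$. The hypothesis and $Q_*\le n$ give $r\le Q_*/2$. Take $y=q/2$. For $v=(g,m)$, the sum $S$ in $\Phi_{F'}(y)_v$ is at least $(Q_v-r)/2\ge Q_v/4$. The inequality
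\[
\frac{(Q_v-r)/2}{m+(Q_v-r)/2}\ge\frac{Q_v}{2(m+Q_v)}
\]
is equivalent to $Q_v^2\ge r(2m+Q_v)$, which holds because $m+Q_v\le n$. So \eqref{eq:sub} applies to $F'$ and $y$, and the claim follows.

(c) Take $x=\gamma n/3$ and $y_{g,m}=x/(m+x)$. Every agent sees the whole of another group, so her sum $S$ is at least $x\ln4-O(1)\ge x$. Hence $\Phi_F(y)\ge y$, and \eqref{eq:sub} gives $Q_*\ge x$.
\end{proof}

\subsection{Approximating the Actual Search}

Divide time into windows of length $\Delta=n^{-3/4}$. At time $t$, evaluate $Q$, $X$, $Q_*$, $h$, and $p$ at the set $F$ of agents who were fresh at the start of the current window. In particular, $X(t)$ is nonincreasing. Let $\tau$ be the first start of a window at which $Q_*<n^{0.99}$ or $t\ge0.01\ln n$. Lemma~\ref{lem:frozen}(c) gives $\tau>0$. For $t<\tau$, define
\[
P_g(t)=\int_0^tp_g,\qquad
\sigma_{g,m}(t)=\exp\Bigl(-\int_0^th_{g,m}\Bigr),\qquad
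\beta_{g,m}=\frac{\sigma_{g,m}}{m+Q_{g,m}}.
\]
Then $\sigma_{g,m}$ is nonincreasing in $m$, and
\begin{equation}\label{eq:sigma}
e^{-t}\le\sigma_{g,m}\le\sigma_{g,1}=e^{P_g-t},\qquad \beta_{g,m}\ge e^{-t}/n.
\end{equation}
We say that an event holds \emph{with high probability} if its probability is $1-O(n^{-c})$.

\begin{lemma}\label{lem:fluid}
Let $\eta=n^{-1/6}$. With high probability, at most $2n^{1/4}$ agents cease to be fresh in any window before $\tau$, and for all $t<\tau$, all $g$, and all $1\le m\le m'\le s_g+1$,
\begin{align}
T_g(t)&=P_g(t)\pm\eta,\label{eq:TP}\\
\ln\frac{h_{g,m'}}{h_{g,m}}=\ln\frac{Q_{g,m-1}}{Q_{g,m'-1}}&=\sum_{m\le l<m'}\beta_{g,l}\pm\eta,\label{eq:log}\\
h_{g,m'}-h_{g,m}&=\sum_{m\le l<m'}h_{g,l}\beta_{g,l}\pm\eta.\label{eq:lin}
\end{align}
\end{lemma}
\begin{proof}
There are at most $n^{3/4}\ln n$ windows before $\tau$. By a Poisson tail bound, with high probability none of them contains more than $2n^{1/4}$ reads. Each read uses up at most one fresh agent, by a push or by the choice of a new root. This proves the first claim.

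\emph{Coupling.} At the start of each window before $\tau$, start a search frozen at $F$. Its stack consists of the actual stack, then below it the fresh agents in their order of priority as roots, and then arbitrary copies. Drive both searches by the same reads until their top agents differ, and independently afterward. Call the window \emph{regular} if it has at most $2n^{1/4}$ reads and, during it,
\begin{itemize}
\item no cycle of length at least two closes,
\item no agent is hit twice, and
\item none of the first $\lceil2n^{1/4}\rceil$ fresh agents in the root order is hit.
\end{itemize}
Since $|F|\ge Q_*\ge n^{0.99}$, fresh agents do not run out in a regular window, and the two searches have the same top agent throughout it.

A read hits a given agent with probability at most $1/n$. So the bound on reads or one of the last two conditions fails with probability $O(n^{-1/2})$ per window. Cycles of length between $2$ and $\sqrt n$ close at rate at most $\sqrt n$, and there are at most $\sqrt n$ longer cycles in total. The expected number of irregular windows is therefore $O(\sqrt n\ln n)$. By Markov's inequality, with high probability there are at most $n^{0.55}$ of them, of total length at most $n^{-1/5}$.

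\emph{Exposures.} By Lemma~\ref{lem:frozen}(a), the frozen exposure of $v$ in a window has conditional mean $\Delta h_v\pm2n^{-0.99}$. These errors add up to $o(n^{-1/5})$. The deviations from the conditional means are martingale differences bounded by $\Delta$. By Azuma's inequality and a union bound, with high probability all their partial sums, for all $v$, are at most $n^{-1/5}$ in absolute value. Hence
\[
\Lambda_v(t)=\int_0^th_v+O(n^{-1/5})\qquad\text{for all $v$ and all $t<\tau$.}
\]
Taking $v=(g,1)$ gives \eqref{eq:TP}.

\emph{Roots.} In a regular window, each new root follows the pop of an initial copy in the frozen search. Pops occur at rate at most $n$, so by Lemma~\ref{lem:frozen}(a) the expected number of such pops is at most $n^{0.01}$ per window. Each irregular window adds at most $2n^{1/4}$ roots. With high probability there are thus $O(n^{4/5})$ roots before $\tau$.

\emph{Fresh agents.} The variables $U_v=e^{-\xi_v}$ are independent and uniform on $[0,1]$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with high probability
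\[
\#\{l\in I:U_{g,l}<x\}=x|I|\pm n^{3/5}
\]
for all groups $g$, all intervals $I$ of positions, and all $x\in[0,1]$. Since $\sigma_{g,l}(t)$ is monotone in $l$, any interval splits into $O(n^{1/5})$ intervals on each of which it varies by at most $n^{-1/5}$. Together with the estimates on exposures and roots, this gives
\[
\sum_{l\in I}\bigl(\one\{(g,l)\in F\}-\sigma_{g,l}(t)\bigr)=O(n^{4/5})
\]
for all $g$, $I$, and $t<\tau$.

As functions of $l$, the weights $1/(l+Q_{g,l})$ and $h_{g,l}/(l+Q_{g,l})$ are at most $1/X$ and have total variation at most $2/X$, where $X\ge n^{0.99}$. By summation by parts, replacing $b$ with $\beta$ in $\sum_Ib_{g,l}$ or $\sum_Ih_{g,l}b_{g,l}$ causes an error $O(n^{-0.19})$. By \eqref{eq:h},
\[
\ln(h_{g,l+1}/h_{g,l})=b_{g,l}+O(X^{-2}),\qquad h_{g,l+1}-h_{g,l}=h_{g,l}b_{g,l}.
\]
Summing over $l$ proves \eqref{eq:log} and \eqref{eq:lin}.
\end{proof}

\subsection{Comparing the Groups}

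The next lemma is deterministic. It is where the differences between group sizes enter.

\begin{lemma}\label{lem:ode}
On the event of Lemma~\ref{lem:fluid}, the following hold for all $t<\tau$.
\begin{enumerate}[label=(\alph*)]
\item Every group $g$ has $p_g(t)\ge\gamma e^{-t}/4$.
\item Every group $g$ of maximum size has $P_g(t)=t/j+O(1)$, and every other group has $P_g(t)=O(1)$.
\item $\ln(n/Q_*(t))$ is at most $C(1+t)$ if $j=1$, and at most $Ce^{(1-1/j)t}$ if $j\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $J_{g,m}=-\ln h_{g,m}$ and $J_g=J_{g,1}$. Then $p_g=1-e^{-J_g}$, and \eqref{eq:log} gives $J_{g,m}=\sum_{l\ge m}\beta_{g,l}\pm\eta$. Recall that $t\le0.01\ln n+\Delta$. By \eqref{eq:sigma}, $J_g\ge\gamma e^{-t}-\eta\ge\gamma e^{-t}/2$, which proves (a). Since $1-p_g\ge p_{g'}$ for any other group $g'$, we also obtain
\begin{equation}\label{eq:J}
J_g\le t+C.
\end{equation}
Fix a group $A$ of maximum size, and let $B$ be any other group. Put $\zeta=n^{-1/10}$.

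\medskip\noindent\emph{Step 1: no group gets ahead of $A$.} Let $\delta(t)$ be the largest of $0$ and the numbers $\ln(\sigma_{B,m}/\sigma_{A,m})$ for $m\le s_B$. Consider a time at which $\delta\le0.01$. For $m\le s_B$, put
\[
Y_m=\max_{0\le l\le m}\ln(Q_{A,l}/Q_{B,l}).
\]
Then $Y_0=0$, and $\beta_{B,l}\le e^{\delta+Y_m}\beta_{A,l}$ for $l\le m$. Since $p_A+p_B\le1$, one of $J_A$ and $J_B$ is at most $\ln2$. Hence $\sum_{l\le s_B}\min(\beta_{A,l},\beta_{B,l})\le\ln2+\eta\le0.7$. If $\delta+Y_m\le0.2$, it follows that
\begin{equation}\label{eq:pos}
\sum_{l\le m}(\beta_{B,l}-\beta_{A,l})^+\le0.7\,(e^{\delta+Y_m}-1)\le0.8\,(\delta+Y_m).
\end{equation}
As $Q_{A,0}=Q_{B,0}$, equation \eqref{eq:log} then gives $Y_m\le0.8(\delta+Y_m)+2\eta$, that is,
\[
Y_m\le4\delta+10\eta.
\]
Moreover, $Y_{m+1}-Y_m\le b_{B,m+1}\le1/X\le\eta$. So the condition $\delta+Y_m\le0.2$ and the last bound hold for all $m\le s_B$, by induction. Using \eqref{eq:pos} once more,
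\[
J_{B,m}\le J_{A,m}+4\delta+10\eta-\sum_{l>s_B}\beta_{A,l}.
\]
The time derivative of $\ln(\sigma_{B,m}/\sigma_{A,m})$ is $h_{A,m}-h_{B,m}\le(J_{B,m}-J_{A,m})^+\le4\delta+10\eta$. Since $\delta(0)=0$, Gronwall's inequality gives $4\delta+10\eta\le10\eta e^{4t}\le\zeta$. In particular, the continuous function $\delta$ never reaches $0.01$. For all $t<\tau$ and $m\le s_B$, we conclude that
\begin{equation}\label{eq:comp}
Q_{A,m}\le e^\zeta Q_{B,m},\qquad
J_{B,m}\le J_{A,m}+\zeta-\sum_{l>s_B}\beta_{A,l},\qquad
h_{A,m}\le h_{B,m}+\zeta.
\end{equation}
Thus $p_B\le p_A+\zeta$. There are at most $1/\gamma$ groups, so $p_A\ge\gamma/2$. Also $p_B\le1/2+\zeta$, so $h_{B,m}\ge h_{B,1}\ge1/3$. If $B$ has maximum size, we can exchange the roles of $A$ and $B$, which gives
\begin{equation}\label{eq:equal}
|P_A-P_B|\le\zeta t\le1\qquad\text{and}\qquad J_A\le\ln3.
\end{equation}

\medskip\noindent\emph{Step 2: smaller groups fall behind.} Suppose $s_B\le s_A-\gamma n$. For $t\le1$, \eqref{eq:sigma} gives $\sum_{l>s_B}\beta_{A,l}\ge\gamma/e$. By \eqref{eq:comp} and $h_{B,m}\ge1/3$, we then have $h_{B,m}-h_{A,m}\ge c$ for every $m\le s_B$. In particular, $p_A-p_B\ge c$.

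For $t\ge1$, it follows that $\ln(\sigma_{B,m}/\sigma_{A,m})\le-c+\zeta t$. With the first inequality in \eqref{eq:comp}, this yields $\beta_{B,m}\le(1-c)\beta_{A,m}$, and hence $J_B\le(1-c)J_A+2\eta$. Since $J_A\ge p_A\ge\gamma/2$, we get $J_A-J_B\ge c$. So again $p_A-p_B=h_{B,1}(1-e^{J_B-J_A})\ge c$. Integrating,
\begin{equation}\label{eq:gap}
P_A(t)-P_B(t)\ge ct.
\end{equation}

\medskip\noindent\emph{Step 3: $X$ decreases slowly.} Let $D(t)=\ln(n/X(t))$. We claim that
\begin{equation}\label{eq:D}
D(t)\le C(1+J_A(t))\,e^{t-P_A(t)}+C\int_0^te^{u-P_A(u)}\,du.
\end{equation}
In this step we drop the subscript $A$ from $\sigma$, $h$, $\beta$, and $Q$. For a position $m$ with $X(t)<m\le s_A$, let $t_m\le t$ be the first time at which $X<m$. Before $t_m$ we have $l+Q_l\ge X\ge m$ for every $l$. Using \eqref{eq:lin} and $\int_0^{t_m}h_l\sigma_l=1-\sigma_l(t_m)\le1$, we obtain
\[
\ln\frac{\sigma_1(t_m)}{\sigma_m(t_m)}=\int_0^{t_m}(h_m-h_1)\le\frac1m\sum_{l<m}\int_0^{t_m}h_l\sigma_l+\eta t\le2.
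\]
The ratio $\sigma_m/\sigma_1$ decreases at rate at most $h_m\sigma_m/\sigma_1$. Therefore
\[
e^{-2}\le\frac{\sigma_m(t)}{\sigma_1(t)}+\int_{t_m}^t\frac{h_m\sigma_m}{\sigma_1}.
\]
From time $t_m$ on, $Q_m\le X<m$, so $\sigma_m/m\le2\beta_m$. Divide the last display by $m$ and sum over $m$. By \eqref{eq:log} and \eqref{eq:lin},
\[
e^{-2}\sum_{X(t)<m\le s_A}\frac1m\le\frac{2(J_A(t)+\eta)}{\sigma_1(t)}+2\int_0^t\frac{p_A+\eta}{\sigma_1}.
\]
The sum on the left is at least $D(t)-C$, and $1/\sigma_1(u)=e^{u-P_A(u)}\ge1$. This proves \eqref{eq:D}. Since $u-P_A(u)$ is nondecreasing, \eqref{eq:J} and \eqref{eq:D} imply
\begin{equation}\label{eq:D2}
D(t)\le C(1+t)\,e^{t-P_A(t)}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Let $B$ be smaller than $A$. We have $\sum_l1/(l+Q_{B,l})\le\sum_{l\le n}1/\max(l,X)\le D+2$. By \eqref{eq:sigma}, \eqref{eq:D2}, and \eqref{eq:gap},
\[
p_B\le J_B\le e^{P_B-t}(D+2)+\eta\le C(1+t)e^{P_B-P_A}+\eta\le C(1+t)e^{-ct}+\eta.
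\]
Hence $P_B=O(1)$. Together with \eqref{eq:equal} and $\sum_gP_g=t$, this proves (b).

By \eqref{eq:h}, $Q_*=X\min_gh_{g,1}$, so \eqref{eq:J} gives $\ln(n/Q_*)\le D+t+C$. If $j=1$, then $t-P_A=O(1)$, and (c) follows from \eqref{eq:D2}. If $j\ge2$, then $J_A\le\ln3$ and $u-P_A(u)=(1-1/j)u+O(1)$, and (c) follows from \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put
\[
t^*=\theta\ln n\quad\text{if }j=1,\qquad
t^*=\frac j{j-1}(\ln\ln n-C_0)\quad\text{if }j\ge2.
\]
Choose the constant $\theta>0$ small and the constant $C_0$ large, so that $t^*<0.01\ln n$ and the bound in Lemma~\ref{lem:ode}(c) is at most $0.005\ln n$ on $[0,t^*]$. We also require $\theta<(1-e^{-\gamma/8})/2$.

On the event of Lemma~\ref{lem:fluid}, we have $\tau>t^*$. Otherwise $Q_*(\tau)<n^{0.99}$, while $Q_*\ge n^{0.995}$ in the preceding window. At most $2n^{1/4}$ agents cease to be fresh in that window, so this contradicts Lemma~\ref{lem:frozen}(b).

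By \eqref{eq:TP} and Lemma~\ref{lem:ode}(a,b), with high probability $T_g(t^*)=t^*/j+O(1)$ for the groups of maximum size, and $\gamma/8\le T_g(t^*)\le C$ for the others. The exceptional event contributes $o(1)$ to $\E T_g(t^*)$, since $T_g(t^*)\le t^*$.

Suppose that $g$ is not of maximum size, or that $j\ge2$. Then $t^*-T_g(t^*)\ge\ln\ln n-C$ with high probability, and Lemma~\ref{lem:rest} gives $\E T_g=\E T_g(t^*)+O(1)$. With \eqref{eq:rank}, this proves (i) and (iii).

Suppose that $g$ is the unique largest group. Then $\E T_g\ge\theta\ln n-C$. Also, $t^*-T_g(t^*)\ge\gamma/8$ with high probability, so Lemma~\ref{lem:rest} gives $\E T_g\le(\theta+e^{-\gamma/8})\ln n+C$. By \eqref{eq:rank} and (i), $\E\rho(N)=\E T_g+O(1)$. This proves (ii).
\end{proof}

\begin{remark}\label{rem:twogroups}
With two base groups, $G\cup\{N\}$ is the only family of super-groups. Theorem~\ref{thm:two} then applies to the whole class of TTC with super-groups mechanisms.
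\end{remark}

\section{Bounded Average Rank with Nested Super-groups}\label{sec:many}

With many base groups, the designer can merge them gradually. The next theorem shows that very few levels suffice to reach the optimal order of average rank. In this section all constants are absolute.

\begin{theorem}\label{thm:many}
There is a constant $C$ with the following property. If $n\ge2$ and every base group has at most $n/(\ln n)^{10}$ members, then some family of super-groups of depth at most $\log^*n+C$ gives $\E\rho(N)\le C$. The family depends only on the partition $G$.
\end{theorem}

Write $\|Z\|=(\E|Z|^8)^{1/8}$. If $S$ is a sum of independent variables with values in $[0,1]$, then $\E e^S\le e^{2\E S}$. If $S_1,\dots,S_K$ are such sums with means at most $\mu$, a union bound therefore gives $\PP(\max_bS_b>2\mu+\ln K+x)\le e^{-x}$. Hence
\begin{equation}\label{eq:max}
\bigl\|\max_bS_b\bigr\|\le C(1+\mu+\ln K).
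\end{equation}

We first bound the effect of one merger, allowing any internal history of the blocks.

\begin{lemma}\label{lem:merge}
In the setting of Section~\ref{sec:search}, suppose that there are $K\ge2$ blocks, each with at most $n/\kappa$ members, where $\kappa\ge1$. Let $a_b$ be the average rank in block $b$ before the run, counting only the houses of that block, and let $a^*=\max_ba_b$. Let $a$ be the average rank after the run, counting all $n$ houses. Conditional on the within-block rankings,
\[
\|a\|\le C\bigl(\ln K+\kappa^{-1/4}a^*\bigr).
\]
\end{lemma}
\begin{proof}
All probabilities are conditional on the within-block rankings. Note that $\kappa\le K\le n$. Let $T_b(t)$ be the time up to $t$ with a member of $b$ on top. Generate the hits on each agent from outside her block by a private Poisson clock. This gives independent exponential variables $\xi_i$ of mean $1$ such that, if $i\in b$ is fresh at $t$, then $\xi_i>t-T_b(t)$. Moreover, an agent with $\xi_i>t$ is not hit from outside by time $t$. Put $t_1=\frac14\ln\kappa$ and $t_2=4\ln K$.

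\medskip\noindent\emph{Step 1: no block takes up much of the early search.} Let $\mathcal B$ be the event that $T_b(t_1)>1$ for some $b$. We show that $\PP(\mathcal B)\le C\kappa^{-2}$, for which we may assume that $\kappa$ is large.

Let $W$ count the reads inside the reader's own block, together with the cycles of length at least two, up to time $t_1$. Such reads occur at rate at most $n/\kappa$. Counting short and long cycles as in Lemma~\ref{lem:fluid}, we see that $W$ is dominated by $\sqrt n$ plus a Poisson variable of mean $t_1(n/\kappa+\sqrt n)\le2t_1n\kappa^{-1/2}$. By Chernoff bounds, except with probability $Ce^{-cn^{2/3}}$,
\begin{equation}\label{eq:W}
W\le n\kappa^{-1/3}\qquad\text{and}\qquad\#\{i:\xi_i>t_1\}\ge n\kappa^{-1/4}/2.
\end{equation}

Suppose that \eqref{eq:W} holds. Up to $t_1$, at most $W$ cycles of any length close. So there are at most $W+1$ roots, and at most $W$ agents are pushed from inside their block. Throughout $[0,t_1]$, every block therefore has at least
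\[
n\kappa^{-1/4}/2-2W-1-n/\kappa\ge n\kappa^{-1/4}/4
\]
fresh agents outside it, and its members push at least at this rate when on top. On the other hand, an agent can push again only after a closing cycle has returned her to the top. So the members of a block make at most $n/\kappa+W\le2n\kappa^{-1/3}$ pushes up to $t_1$.

For a given $b$, the probability that \eqref{eq:W} holds and $T_b(t_1)>1$ is thus at most the probability that a Poisson variable of mean $n\kappa^{-1/4}/4$ does not exceed $2n\kappa^{-1/3}$. This is at most $e^{-cn^{3/4}}$. A union bound gives $\PP(\mathcal B)\le Cne^{-cn^{2/3}}\le C\kappa^{-2}$.

\medskip\noindent\emph{Step 2: the agents still fresh at $t_2$ carry little rank.} For $i\in b$, let $r_i$ be the rank of her current house within $b$, and put $w_i=r_i/|b|$. Then $w_i\in[0,1]$ and $\sum_{i\in b}w_i=a_b$. Let $V$ be the sum of $w_i$ over the agents who are fresh at $t_2$.

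At most one block has $T_b(t_2)>t_2/2$. Outside $\mathcal B$, that block still satisfies $t_2-T_b(t_2)\ge t_1-T_b(t_1)\ge t_1-1$. Therefore
\[
V\le\sum_iw_i\one\{\xi_i>2\ln K\}+\max_b\sum_{i\in b}w_i\one\{\xi_i>t_1-1\}+a^*\one_{\mathcal B}.
\]
The first sum has mean at most $a^*/K\le\kappa^{-1/4}a^*$. Each sum in the maximum has mean at most $e\kappa^{-1/4}a^*$. By \eqref{eq:max} and Step~1,
\[
\|V\|\le C(\ln K+\kappa^{-1/4}a^*).
\]

\medskip\noindent\emph{Step 3: adding up the ranks.} Stop the search at the first time from $t_2$ on at which the stack holds at most one agent, or when it ends if that is earlier. By Lemma~\ref{lem:clear}, the number $Z$ of reads so far satisfies $\|Z\|\le Cn\ln K$. The agents who have left have total rank at most $Z$, and the agent on the stack, if any, has rank at most $n$. By individual rationality, a fresh agent $i$ ends with rank at most $R_i$, the rank of her current house among all $n$ houses. Thus
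\[
a\le Z/n+1+\sum_{i\text{ fresh}}R_i/n.
\]
The lists of fresh agents are unread, so their $R_i$ are independent given the history. An outside house precedes the current house of $i\in b$ with probability $r_i/(|b|+1)$. Hence $R_i$ has conditional mean $r_i(n+1)/(|b|+1)\le nw_i$. By \eqref{eq:max}, the last sum has norm at most $C(1+V)$ given the history. Step~2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We may assume that $n$ is large. Let $k_*$ be a large constant. Define $k_0=n$ and $k_i=\lceil(\ln k_{i-1})^9\rceil$, and let $\ell$ be the first index with $k_\ell\le k_*$. The sequence decreases strictly up to that index. If $y_i$ denotes the $i$-fold logarithm of $n$, induction gives $k_i\le y_i^{10}$ as long as $y_i\ge10^9+1$. Hence $\ell\le\log^*n+O(1)$, and
\[
M:=k_1\cdots k_\ell\le k_1k_2^{\ell}=(\ln n)^{9+o(1)}.
\]
In particular, every base group has at most $n/(2M)$ members.

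List the base groups, and cut the list each time the cumulative size first reaches a multiple of $n/M$. This gives $M$ unions of base groups with sizes between $n/(2M)$ and $3n/(2M)$, which we call the sets of level $0$. For $i=1,\dots,\ell$, form the sets of level $i$ by merging those of level $i-1$ in batches of $k_i$. The only set of level $\ell$ is $N$. Together with the base groups, these sets form a family of super-groups of depth at most $\ell+2$.

Any two members of the family are nested or disjoint. So, just after a member has been processed, it holds a Pareto efficient allocation of its own houses that depends only on the rankings within it. Lemma~\ref{lem:merge} therefore applies to every merger. Let $\psi_i$ be the largest value of $\|a\|$ over the sets of level $i$, where $a$ is the average rank within the set just after it has been processed, counting only its own houses.

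In a base group of size $s$, the within-group ranks under serial dictatorship are independent and at most $s$. Their average has mean at most $H_s$. By \eqref{eq:max}, the maximum of these averages over all base groups has norm at most $C\ln n$. Lemma~\ref{lem:merge} with $\kappa=1$ then gives $\psi_0\le C\ln n$. (For a set of level $0$ that is a single base group, the lemma is not needed.)

At level $i\ge1$, the merged sets differ in size by a factor of at most $3$, so we can take $K=k_i$ and $\kappa=k_i/3$. Since $(a^*)^8\le\sum_ba_b^8$, we have $\|a^*\|\le k_i^{1/8}\psi_{i-1}$. Thus, for a constant $C_1$ independent of $k_*$,
\[
\psi_0\le C_1\ln k_0,\qquad\psi_i\le C_1\bigl(\ln k_i+k_i^{-1/8}\psi_{i-1}\bigr).
\]
We show by induction that $\psi_i\le2C_1\ln k_i$ for $i\le\ell$. If this holds for $i-1$, then
\[
k_i^{-1/8}\psi_{i-1}\le2C_1(\ln k_{i-1})^{-1/8}\le1\le\ln k_i,
\]
because $k_{i-1}>k_*$ and $k_*$ is large. So it holds for $i$. Finally, $\E\rho(N)\le\psi_\ell\le2C_1\ln k_*$.
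\end{proof}

\begin{remark}
The construction can be stopped at any fixed $\ell\ge1$. The depth is then at most $\ell+2$, and $\E\rho(N)=O(\ln k_\ell)$. Under the hypothesis of Theorem~\ref{thm:many}, depth three gives $O(\ln\ln n)$, depth four gives $O(\ln\ln\ln n)$, and so on.
\end{remark}

\begin{remark}
\citet[Theorems 2 and 3]{demoor} show that, for a given partition, all TTC with super-groups mechanisms are envelope-equivalent and satisfy GR, PE, and NOM with groups. The mechanism of Theorem~\ref{thm:many} thus has all three properties. When the base groups are singletons, two-stage TTC is standard TTC. In that case, two mechanisms with the same envelope have expected average ranks $\ln n+O(1)$ and $O(1)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Staged trading was introduced to secure the participation of groups. Under uniformly random preferences and truthful reports, it can also change the order of the average rank. When a few large groups merge at once, the groups that are smaller by a fixed share obtain bounded expected average rank, a unique largest group remains logarithmic, and tied largest groups are doubly logarithmic. When no group exceeds $n/(\ln n)^{10}$ members, a shallow hierarchy makes the expected average rank of the whole market bounded. By Remark~\ref{rem:twogroups}, some restriction on the groups is necessary for this last conclusion.

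The results are asymptotic, and the constants produced by the proof of Theorem~\ref{thm:many} are large. We have not shown that depth of order $\log^*n$ is necessary. Nor have we located the transition between parts (ii) and (iii) of Theorem~\ref{thm:two}, where the two largest groups differ by $o(n)$ members. A further question is whether a mechanism outside this class can satisfy GR, PE, and NOM with groups while giving a dominant group bounded expected average rank.

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1998)]{as}
Abdulkadiro\u{g}lu, A. and T. S\"onmez (1998): ``Random serial dictatorship and the core from random endowments in house allocation problems,'' \emph{Econometrica}, 66, 689--701.

\bibitem[Ashlagi et al.(2017)]{akl}
Ashlagi, I., Y. Kanoria, and J. D. Leshno (2017): ``Unbalanced random matching markets: The stark effect of competition,'' \emph{Journal of Political Economy}, 125, 69--98.

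\bibitem[Che and Tercieux(2026)]{che}
Che, Y.-K. and O. Tercieux (2026): ``Top trading cycles in large markets: The asymptotic irrelevance of priorities,'' arXiv:2607.10819.

\bibitem[Demoor et al.(2026)]{demoor}
Demoor, L., M. Jan\'e-Ballar\'in, P. Nunn, S. Pramanik, A. Pr\'evotat, and M. Yokoo (2026): ``Non-obvious manipulability with groups in Shapley--Scarf housing markets,'' arXiv:2608.15631.

\bibitem[Enriquez et al.(2019)]{enriquez}
Enriquez, N., G. Faraud, L. M\'enard, and N. Noiry (2019): ``Depth first exploration of a configuration model,'' arXiv:1911.10083.

\bibitem[Frieze and Pittel(1995)]{frieze}
Frieze, A. and B. Pittel (1995): ``Probabilistic analysis of an algorithm in the theory of markets in indivisible goods,'' \emph{Annals of Applied Probability}, 5, 768--808.

\bibitem[Jacquet and Janson(2023)]{jacquet}
Jacquet, P. and S. Janson (2023): ``Depth-first search performance in a random digraph with geometric outdegree distribution,'' arXiv:2212.14865.

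\bibitem[Knuth(1996)]{knuth}
Knuth, D. E. (1996): ``An exact analysis of stable allocation,'' \emph{Journal of Algorithms}, 20, 431--442.

\bibitem[Kumar et al.(2022)]{kumar}
Kumar, R., K. Manocha, and J. Ortega (2022): ``On the integration of Shapley--Scarf markets,'' \emph{Journal of Mathematical Economics}; arXiv:2004.09075.

\bibitem[Ma(1994)]{ma}
Ma, J. (1994): ``Strategy-proofness and the strict core in a market with indivisibilities,'' \emph{International Journal of Game Theory}, 23, 75--83.

\bibitem[Nikzad(2022)]{nikzad}
Nikzad, A. (2022): ``Rank-optimal assignments in uniform markets,'' \emph{Theoretical Economics}, 17, 25--55.

\bibitem[Ortega and Klein(2023)]{ortegaklein}
Ortega, J. and T. Klein (2023): ``The cost of strategy-proofness in school choice,'' \emph{Games and Economic Behavior}, 141, 515--528.

\bibitem[Ortega et al.(2026)]{ozz}
Ortega, J., G. Zhao, and G. Ziegler (2026): ``Efficiency adjustments break the logarithmic rank barrier,'' preprint.

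\bibitem[Sellke(1983)]{sellke}
Sellke, T. (1983): ``On the asymptotic distribution of the size of a stochastic epidemic,'' \emph{Journal of Applied Probability}, 20, 390--394.

\bibitem[Shapley and Scarf(1974)]{shapley}
Shapley, L. and H. Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.

\bibitem[Troyan(2024)]{troyan}
Troyan, P. (2024): ``(Non-)obvious manipulability of rank-minimizing mechanisms,'' \emph{Journal of Mathematical Economics}.

\bibitem[Troyan and Morrill(2020)]{troyanmorrill}
Troyan, P. and T. Morrill (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

\bibitem[Wilson(1972)]{wilson}
Wilson, L. B. (1972): ``An analysis of the stable marriage assignment algorithm,'' \emph{BIT}, 12, 569--575.

\end{thebibliography}
\end{document}
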